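\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem*{notation}{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Dim}{Dim}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\red}{red}
\DeclareMathOperator{\dens}{dens}
\DeclareMathOperator{\src}{src}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dimFS}[1]{\dim_{\textup{FS}}^{#1}}
\newcommand{\DimFS}[1]{\Dim_{\textup{FS}}^{#1}}

\title{Multihead Finite-State Decompression}
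\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks what it costs to make the multihead finite-state compression of Lutz (2025) decodable by a finite-state machine. The decompressor has $H$ one-way, adaptively moving heads on the compressed data and cannot read its own output. The source is binary, and the cost is the number of additional code bits per source bit. The main theorem shows that, for compressors whose trailing heads have a given nonempty set of speeds in $(0,1)$, the worst-case cost is the $H$th largest product of those speeds, up to constant factors depending on the speeds. Over all two-head compressors, the worst-case cost is exactly $1/H$. Thus no fixed number of decompressor heads matches even two compressor heads. Nevertheless, $h$-head finite-state predimension is characterized by the $h$-head compressors that have a finite-state inverse with some number of heads.
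\end{abstract}

\section{Introduction}

We determine how many read heads are needed to undo multihead finite-state compression with given head speeds.

The finite-state dimension of a sequence is the best compression ratio that information-lossless finite-state compressors achieve on it~\cite{FSD}, and its strong version is the compressibility of Ziv and Lempel~\cite{AHLM,ZL78}. Sheinwald, Lempel, and Ziv~\cite{SLZ} and Doty and Moser~\cite{DM} showed that finite-state \emph{decompressors} achieve the same ratios. With one head, compressing and decompressing are equally hard.

Huang, Li, Lutz, and Lutz~\cite{MFSD} defined $h$-head finite-state predimension using gamblers with $h-1$ trailing heads, which follow a leading head at fixed rational speeds. Lutz~\cite{MFSC} characterized it by information-lossless compressors with the same heads. Losslessness says that a certain map is injective, and it does not supply a machine that recovers the input. Suppose, for example, that $S[2n+1]=S[n]$ for all $n$. A compressor with a trailing head of speed $1/2$ can drop every second bit. To restore the bits near position $n$, a decompressor needs those near $n/2$, for which it needs those near $n/4$, and so on. Unless it keeps the uncompressed sequence, it appears to need unboundedly many heads. How much compression must be given up if it has only $H$?

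Sections~\ref{sec:dec} and~\ref{sec:comp} make this question precise for binary sequences. Our decompressors have $H$ one-way heads, which may move adaptively, and write-only output. The \emph{redundancy} $\red_H(C)$ of a compressor $C$ is the least number of additional code bits per source bit with which such a decompressor can reproduce every sequence, using any encoding. Let $A\subseteq(0,1)$ be a finite, nonempty set of rational speeds, and list the distinct products of elements of $A$, with repeated factors allowed, as $1=g_0>g_1>g_2>\cdots$. Our main theorem is that
\[
g_H\prod_{\alpha\in A}(1-\alpha)\ \leq\ \sup_C\,\red_H(C)\ \leq\ \frac{g_{H+1}}{\min A},
\]
where $C$ ranges over the information-lossless compressors with speed set $A$. For fixed $A$, the worst-case redundancy is therefore $\Theta(g_H)$. It is $\Theta(2^{-H})$ for the single speed $1/2$. For the speeds $1/2$ and $1/3$ it is
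\[
\Theta\Big(e^{-\sqrt{2(\ln 2)(\ln 3)H}}\Big).
\]
The encoding behind the upper bound is computed by a compressor with one more head than $C$. The lower bound holds for arbitrary encodings of a single sequence, the same for all $H$.

For two heads we also find the exact worst case over all speeds:
\[
\sup\{\red_H(C)\mid C\text{ is an information-lossless two-head compressor}\}=\frac1H.
\]
The one-head equivalence between compression and decompression thus fails for every larger number of heads. It does hold in a weaker form. At arbitrarily small cost, and without adding heads, every information-lossless compressor can be replaced by one that some multihead decompressor inverts. This strengthens the main theorem of~\cite{MFSC} for binary sequences. We do not know whether the rate $O(g_H)$ can be reached without adding a compressor head, nor do we know the worst case over all speeds for three or more heads.

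The upper bounds are proved in Section~\ref{sec:upper}. The compressor cuts off the decompressor's recursion by inserting uncompressed blocks, as in the familiar use of key frames. This can be made cheap in two ways. One is to insert copies of the distant past, which is short compared to the current prefix. The other is to insert a sparse periodic set of blocks that meets every long chain of dependencies. Such a set is a periodic form of the Rokhlin lemma for commuting transformations~\cite{KW}, and we construct it by the minimum-hash method of~\cite{Broder,SWA}.

The lower bounds are proved in Section~\ref{sec:lower}. We use self-referential sequences built from a random sequence, an idea taken from~\cite{BCH,MFSD}, and an inequality proved in the manner of Shearer's lemma~\cite{CGFS}. Counting how often the heads can reread the code gives the bound $1/H$. The order $g_H$ requires a second idea: if the redundancy is too small, then the sum of the head positions must grow faster than the code allows.

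Our decompressors are the one-way multihead transducers of Raszyk, Basin, and Traytel~\cite{RBT}, run on infinite inputs. Cruz, Glashausser, Li, and Lutz~\cite{CGLL} and Cruz, Glashausser, and Lutz~\cite{CGL} study adaptive heads that read the uncompressed sequence in order to predict it. Gagie~\cite{Gagie} bounds the memory needed for one-pass decompression. Locally decodable source coding~\cite{MHMP,VWY} trades redundancy against random-access probes per symbol, whereas we limit the number of one-way heads.

\section{Multihead Finite-State Decompressors}\label{sec:dec}

\begin{notation}
All strings and sequences are binary. We write $S[a:b]$ for $S[a]\ldots S[b-1]$ and $\lambda$ for the empty string. The density of a periodic set $R\subseteq\Z$ is $\dens(R)$.
\end{notation}

\begin{definition}
For $H\in\Z^+$, an \emph{$H$-head finite-state decompressor ($H$-FSD)} $D$ consists of a finite state set $P$, an initial state, and a transition function
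\[
P\times\{0,1\}^H\to P\times\{0,1\}^H\times\{0,1,\lambda\}.
\]
\end{definition}

On input $Y\in\{0,1\}^\omega$, all heads begin at position $0$. In each step, the current state and the $H$ scanned bits determine the next state, which heads advance by one position, and what is printed. Heads may pass one another. The total output is $D(Y)$.

Suppose that $D(Y)$ is infinite. Let $p_i(n)$ be the position of head $i$ after the step that prints the $n$th bit, with $p_i(0)=0$. The \emph{use} of $D$ on $Y$ is
\[
u_{D,Y}(n)=1+\max_{1\leq i\leq H}p_i(n).
\]
Thus $Y[0:u_{D,Y}(n)]$ determines the first $n$ output bits. Following Doty~\cite{Doty}, we measure decompression by use.

\begin{definition}
The \emph{lower} and \emph{upper $H$-head decompression ratios} of $S\in\{0,1\}^\omega$ are
\[
\dec^{(H)}(S)=\inf_{D,Y}\liminf_{n\to\infty}\frac{u_{D,Y}(n)}{n}
\qquad\text{and}\qquad
\Dec^{(H)}(S)=\inf_{D,Y}\limsup_{n\to\infty}\frac{u_{D,Y}(n)}{n},
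\]
where $D$ ranges over $H$-FSDs and $Y$ over sequences with $D(Y)=S$.
\end{definition}

\section{Multihead Finite-State Compressors and Redundancy}\label{sec:comp}

We recall the model of~\cite{MFSC}. An \emph{$h$-head finite-state compressor ($h$-FSC)} $C$ has a finite state space $T\times Q$, an initial state $(t_0,q_0)$, and functions
\[
\delta_T:T\to T,\quad \mu:T\to\{0,1\}^{h-1},\quad
\delta_Q:Q\times\{0,1\}^h\to Q,\quad \nu:Q\times\{0,1\}\to\{0,1\}^*.
\]
At time $n$, the leading head is at position $n$ and the trailing heads are at $\pi(n)=(\pi_1(n),\ldots,\pi_{h-1}(n))$, where $\pi(0)=0$. On input $S$, the compressor outputs $\nu(q_n,S[n])$ and updates by
\[
t_{n+1}=\delta_T(t_n),\qquad \pi(n+1)=\pi(n)+\mu(t_n),\qquad
q_{n+1}=\delta_Q\big(q_n,(S[\pi_1(n)],\ldots,S[\pi_{h-1}(n)],S[n])\big).
\]
We write $C(w)$ and $C(S)$ for the total outputs on a string $w$ and a sequence $S$. The compressor is \emph{information-lossless} if $w\mapsto(C(w),t_{|w|},q_{|w|})$ is injective.

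The movements that this model permits are exactly the eventually periodic ones. Each trailing head $i$ has a rational \emph{speed} $\alpha_i$ with
\begin{equation}\label{eq:speed}
|\pi_i(n)-\alpha_i n|\leq|T|
\end{equation}
for all $n$~\cite{MFSD}. A head of speed $0$ or $1$ can be simulated in finite memory, so we discard such heads. The \emph{speed set} of $C$ is the set $A\subseteq(0,1)\cap\Q$ of the remaining speeds.

The following theorem may be taken as the definition of the $h$-head finite-state predimension and strong predimension. Their infima over $h$ are $\dimFS{\mathrm{MH}}$ and $\DimFS{\mathrm{MH}}$.

\begin{theorem}[Lutz~\cite{MFSC}]\label{thm:lutz}
For all $h\in\Z^+$ and $S\in\{0,1\}^\omega$,
\[
\dimFS{(h)}(S)=\inf_C\liminf_{n\to\infty}\frac{|C(S[0:n])|}{n}
\qquad\text{and}\qquad
\DimFS{(h)}(S)=\inf_C\limsup_{n\to\infty}\frac{|C(S[0:n])|}{n},
\]
where $C$ ranges over the information-lossless $h$-FSCs.
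\end{theorem}

\begin{definition}
Let $C$ and $E$ be information-lossless multihead finite-state compressors.
\begin{itemize}
\item The \emph{$H$-head redundancy} $\red_H(C)$ is the infimum of all $\varepsilon>0$ for which some $H$-FSD $D$ has the following property: for every $S$ there is a $Y$ with $D(Y)=S$ and
\[
u_{D,Y}(n)\leq|C(S[0:n])|+\varepsilon n+O(1).
\]
\item $E$ has \emph{overhead $\varepsilon$} over $C$ if $|E(S[0:n])|\leq|C(S[0:n])|+\varepsilon n+O(1)$ for every $S$.
\item A decompressor $D$ \emph{inverts} $E$ if, for every $S$, the output $E(S)$ is infinite, $D(E(S))=S$, and $u_{D,E(S)}(n)\leq|E(S[0:n])|+O(1)$.
\end{itemize}
\end{definition}

If $E$ has overhead $\varepsilon$ over $C$ and is inverted by an $H$-FSD, then $\red_H(C)\leq\varepsilon$.

\begin{notation}
For a finite, nonempty set $A\subseteq(0,1)\cap\Q$, let
\[
\Gamma=\{1=g_0>g_1>g_2>\cdots\}
\]
be the multiplicative monoid generated by $A$. Let $\rho=\prod_{\alpha\in A}(1-\alpha)$ and $\zeta=\sum_{g\in\Gamma}g$. Expanding $1/\rho$ as a product of geometric series shows that $\zeta\leq1/\rho$.
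\end{notation}

\section{From Compressor to Decompressor}\label{sec:upper}

Throughout this section, $C$ is an information-lossless $h$-FSC with speed set $A$. Let $M$ be the length of its longest one-step output, and let $k$ be a positive multiple of $|T|!$. The sequence $(t_n)$ has period $k$ from time $k$ onward, so
\begin{equation}\label{eq:period}
\pi_i(jk+s)=\pi_i(k+s)+\alpha_i(j-1)k\qquad(j\geq1,\ s\geq0).
\end{equation}
Divide the input $S$ into \emph{blocks} $x_j=S[jk:(j+1)k]$, and let $c_j$ be the output of $C$ while its leading head reads $x_j$.

For $\alpha\in A$, the \emph{$\alpha$-parents} of an integer $j$ are the integers $\lfloor\alpha j\rfloor+e$ with $e\in\{-1,0,1,2\}$. Each is within distance $2$ of $\alpha j$. While the leading head is in block $j$, a head of speed $\alpha$ stays in the blocks indexed by the $\alpha$-parents of $j$, by~\eqref{eq:speed} and $k\geq|T|$. Fix $j_0\geq1$ such that all parents of each $j\geq j_0$ lie in $[0,j)$. The \emph{record} of block $j$ is
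\[
y_j=\begin{cases}
x_j&\text{if }j<j_0,\\
(q_{jk},c_j,q_{(j+1)k})&\text{if }j\geq j_0.
\end{cases}
\]
Let $m_0$ be a common denominator of the elements of $A$.

\begin{lemma}\label{lem:parents}
For $j\geq j_0$, the block $x_j$ is a function of $j\bmod m_0$, the record $y_j$, and the list of blocks indexed by the parents of $j$. The same function works for all $S$ and $j$.
\end{lemma}
\begin{proof}
Suppose that block $j$ of $S$ and block $j'$ of $S'$ yield the same data, and let $x'$ be the latter block. By~\eqref{eq:period}, the offset $\pi_i(jk+s)-\lfloor\alpha_i j\rfloor k$ depends only on $i$, $s$, and $j\bmod m_0$. Hence the trailing heads read the same bits during these two blocks.

Now run $C$ on $S[0:jk]x'$. During the last block the trailing heads stay inside $S[0:jk]$, so they again read those bits. The block begins in the $Q$-state common to the two records. It therefore produces the same output and final $Q$-state as block $j'$ of $S'$, namely $c_j$ and $q_{(j+1)k}$. The strings $S[0:jk]x'$ and $S[0:jk]x_j$ thus have the same output and final state, and losslessness gives $x'=x_j$.
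\end{proof}

By induction, $y_0,\ldots,y_j$ determine $x_0,\ldots,x_j$. We next add uncompressed blocks, so that only a bounded number of records need to be consulted.

\begin{construction}\label{const:E}
Given a periodic set $R\subseteq\Z$ and a rational $\theta\in(0,1]$, define the compressor $E=E_{k,R,\theta}$ as follows.

\paragraph{Head movements.}
$E$ has the trailing heads of $C$, with the same movements, and a \emph{copying head} that is at position $\lfloor\theta n\rfloor$ at time $n$. If $\theta=1$, then the copying head is the leading head and $E$ is an $h$-FSC. Otherwise $E$ is an $(h+1)$-FSC.

The copying head first scans the last bit of $x_l$ at time $n_l=\lceil((l+1)k-1)/\theta\rceil$, when the leading head is in block $a(l)=\lfloor n_l/k\rfloor$. Since $n_{l+1}\geq n_l+k$, the function $a$ is strictly increasing. Moreover,
\begin{equation}\label{eq:attach}
a(l)=l/\theta+O(1),\qquad\text{and}\qquad a(l+m)=a(l)+m/\theta\quad\text{whenever }m,\,m/\theta\in\N.
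\end{equation}

\paragraph{Output function.}
On reading the first bit of $x_{j+1}$, the compressor outputs a \emph{codeword} $z_j$. It outputs nothing at other times. The codeword contains $y_j$. If $j=a(l)$ for some $l\in R\cap\N$, it also contains $x_l$ as an \emph{attachment}.

A codeword begins with two bits that give the type of the record and say whether there is an attachment. The two states and the length of $c_j$ are written in fields of fixed width. The possible codewords therefore form a finite prefix code. For $j\geq j_0$, the length of $z_j$ is
\[
|c_j|+2\lceil\log|Q|\rceil+\lceil\log(kM+1)\rceil+2,
\]
plus $k$ if there is an attachment.

\paragraph{State transitions.}
The $Q$-state of $E$ stores the simulated state of $C$, the input bits whose codeword has not yet been output, the partial record for those bits, and the last $2k$ cells scanned by the copying head. It also counts time up to $(j_0+1)k$, and modulo a common period of the head movements and the attachment schedule. This information determines each codeword when it is due.
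\end{construction}

\begin{lemma}\label{lem:overhead}
$E_{k,R,\theta}$ is information-lossless. For every $\varepsilon>\theta\dens(R)$, it has overhead $\varepsilon$ over $C$ if $k$ is sufficiently large.
\end{lemma}
\begin{proof}
The output can be parsed into codewords, whose records determine the corresponding blocks. The rest of the input is stored in the state. Hence $E$ is information-lossless. By~\eqref{eq:attach}, the first $J$ codewords have $\theta\dens(R)J+O(1)$ attachments, so
\[
|E(S[0:n])|\leq|C(S[0:n])|+\left(\theta\dens(R)+\frac{2\lceil\log|Q|\rceil+\lceil\log(kM+1)\rceil+2}{k}\right)n+O(1).\qedhere
\]
\end{proof}

A \emph{chain from $j$} of length $s\geq0$ is a list of integers $j=i_0,i_1,\ldots,i_s$, together with a speed $\alpha\in A$ for each step, such that each term after the first is an $\alpha$-parent of its predecessor. The \emph{end} of the chain is $i_s$, and its \emph{weight} $g$ is the product of the $s$ speeds. For nonempty $A$, induction on $s$ gives
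\begin{equation}\label{eq:chain}
|i_s-gj|\leq\frac{2}{1-\max A}.
\end{equation}
A chain is \emph{closed} if $g\leq\theta$ and $i_s\in R$, and it is \emph{open} otherwise. It is \emph{needed} if all of its proper initial segments are open. None of these notions depends on $k$.

\begin{lemma}\label{lem:decode}
Let $B\subseteq(0,1]\cap\Q$ be a finite set with $1\in B$. Suppose that every needed open chain has weight in $B$ and that every needed closed chain has weight in $\theta B$. Then $E_{k,R,\theta}$ is inverted by a $|B|$-FSD.
\end{lemma}
\begin{proof}
Needed chains have weight at least $\theta\min B$, so their lengths are bounded by some $L$. For all large $j$, every term of every needed chain from $j$ is at least $j_0$, by~\eqref{eq:chain}. Every one-step extension of a needed open chain is needed. Applying Lemma~\ref{lem:parents} recursively therefore recovers $x_j$ from the records at the ends of the needed open chains and the blocks at the ends of the needed closed chains.

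Consider a needed chain with end $i$ and weight $g$. If it is open, then $y_i$ is in $z_i$, and $i=gj+O(1)$. If it is closed, then $x_i$ is attached to $z_{a(i)}$, and $a(i)=(g/\theta)j+O(1)$. Hence there is a constant $b$ such that all the required data are in the codewords
\begin{equation}\label{eq:window}
z_{\lfloor\beta j\rfloor+e}\qquad(\beta\in B,\ |e|\leq b).
\end{equation}

We check that the recovery procedure is periodic in $j$. Let $m_1$ be a common multiple of $m_0$, a period of $R$, and the numerator of $\theta$. Choose $m\in\Z^+$ such that $\beta m\in\Z$ for all $\beta\in B$ and $gm\in m_1\Z$ for every product $g$ of at most $L$ speeds. A chain from $j$ is specified by its successive choices of speed and parent offset. If we keep these choices and replace $j$ by $j+m$, then the end of a chain of length at most $L$ moves from $i$ to $i+gm$. This preserves $i\bmod m_0$ and membership in $R$. By~\eqref{eq:attach}, it also preserves $i-\lfloor gj\rfloor$ and $a(i)-\lfloor gj/\theta\rfloor$. Thus there is a $j_1$ such that, for $j\geq j_1$, the block $x_j$ is a fixed function of $j\bmod m$ and the codewords~\eqref{eq:window}.

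The decompressor has one head for each $\beta\in B$ and works in rounds. In round $j$, head $\beta$ advances until it has parsed $z_{\lfloor\beta j\rfloor+b}$, and then $x_j$ is printed. After round $0$, the number of new codewords that a head must parse depends only on $j\bmod m$. The finite control stores $j\bmod m$, $\min\{j,j_1\}$, the last $2b+1$ codewords parsed by each head, and those of the first $j_1$ codewords that have been parsed. For $j\geq j_1$ this determines $x_j$ as above. For $j<j_1$ it includes $y_0,\ldots,y_j$, which also determine $x_j$.

While $x_j$ is being printed, no head is beyond the first cell after $z_{j+b}$. Since codewords have bounded length, the use is at most $|E(S[0:n])|+O(1)$.
\end{proof}

We first apply this construction with a slow copying head that copies every block.

\begin{lemma}\label{lem:slow}
Suppose that $A$ is nonempty. For all $H\in\Z^+$ and $\varepsilon>g_{H+1}/\min A$, there is an information-lossless $(h+1)$-FSC that has overhead $\varepsilon$ over $C$ and is inverted by an $H$-FSD.
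\end{lemma}
\begin{proof}
Let $R=\Z$, and let $\theta$ be the largest element of $\Gamma$ that is at most $g_{H+1}/\min A$. As $g_H\min A$ is an element of $\Gamma$ below $g_H$, it is at most $g_{H+1}$. Hence $\theta\geq g_H$.

If $\theta=1$, then only chains of length $0$ are needed, and Lemma~\ref{lem:decode} applies with $B=\{1\}$. Suppose that $\theta<1$. An open chain has weight greater than $\theta$, and hence greater than $g_{H+1}/\min A$. A needed chain has length $0$ or extends an open chain by one step, so its weight is one of $g_0,\ldots,g_H$. Lemma~\ref{lem:decode} therefore applies with
\[
B=\{g_i\mid g_i>\theta\}\cup\{g_i/\theta\mid i\leq H,\ g_i\leq\theta\}.
\]
Both $g_0$ and $\theta$ contribute the element $1$, so $|B|\leq H$. In either case, choose $k$ by Lemma~\ref{lem:overhead} and add idle heads if necessary.
\end{proof}

To avoid the additional head, we take $\theta=1$ and make $R$ sparse. The next lemma gives a periodic function that behaves like $j\mapsto1/j$ along most steps of a chain.

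\begin{lemma}\label{lem:marker}
Suppose that $A$ is nonempty, and let $\eta>0$. There are a finite subset $F$ of the multiplicative group generated by $A$ and a periodic function $f:\Z\to F$ such that the periodic set
\[
R_0=\{j\in\Z\mid f(j')\neq f(j)/\alpha\text{ for some }\alpha\in A\text{ and some $\alpha$-parent }j'\text{ of }j\}
\]
has density at most $\eta$.
\end{lemma}
\begin{proof}
The group is free abelian of finite rank. Let $F$ be a cube with respect to a basis, large enough that $|F\triangle\alpha F|\leq\eta|F|/(2|A|)$ for every $\alpha\in A$. Put $F^+=F\cup\bigcup_{\alpha\in A}\alpha F$.

For a large integer $\ell$, define the \emph{color} of a real number $x$ to be $\lfloor x/\ell\rfloor\bmod\ell$. Call $j\in\Z$ \emph{regular} if the numbers $gj$, for $g\in F^+$, have distinct colors and are all at distance greater than $2\max F$ from $\ell\Z$.

For a nonzero rational $\gamma$ and $N\in\Z^+$, the residues $\gamma j\bmod N$ cycle through equally spaced points whose spacing is at most $|\gamma|$. The integers $j$ for which $\gamma j$ is within distance $v$ of $N\Z$ thus have density at most $(2v+|\gamma|)/N$. If $gj$ and $g'j$ have the same color, then $(g-g')j$ is within distance $\ell$ of $\ell^2\Z$. Applying the estimate with $N=\ell$ and with $N=\ell^2$ shows that the irregular integers have density $O(1/\ell)$. Fix $\ell$ so that this density is at most $\eta/2$.

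Order the $\ell$ colors uniformly at random. Let $f(j)$ be the $g\in F$ for which the color of $gj$ comes first, taking the least such $g$ in case of a tie. Both $f$ and $R_0$ have periods that do not depend on the order.

Let $j$ be regular and let $j'$ be an $\alpha$-parent of $j$. For $g\in F$ we have $|gj'-\alpha gj|\leq2\max F$, so $gj'$ and $\alpha gj$ have the same color. Hence $\alpha f(j')$ is the $g\in\alpha F$ for which the color of $gj$ comes first. It follows that $\alpha f(j')=f(j)$, for all $\alpha$-parents $j'$, unless the first color among $\{gj\mid g\in F\cup\alpha F\}$ belongs to some $g\in F\triangle\alpha F$. This exception has probability
\[
\frac{|F\triangle\alpha F|}{|F\cup\alpha F|}\leq\frac{\eta}{2|A|}.
\]
Each regular $j$ is therefore in $R_0$ with probability at most $\eta/2$. The expected density of $R_0$ is at most $\eta$, so some order works.
\end{proof}

\begin{lemma}\label{lem:same}
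\begin{enumerate}
\item For every $\varepsilon>0$, there is an information-lossless $h$-FSC that has overhead $\varepsilon$ over $C$ and is inverted by an $H$-FSD for some $H$.
\item If $|A|\leq1$, then the same holds for any given $H\in\Z^+$ and $\varepsilon>1/H$.
\end{enumerate}
\end{lemma}
\begin{proof}
We apply Lemmas~\ref{lem:overhead} and~\ref{lem:decode} with $\theta=1$. If $A$ is empty, then $R=\varnothing$ and $B=\{1\}$ prove both parts. Assume that $A$ is nonempty.

For the first part, apply Lemma~\ref{lem:marker} with $\eta<\varepsilon$ and let $R=R_0$. In a needed chain from $j$ with end $i$ and weight $g$, all terms except possibly the last are outside $R_0$. Hence $g=f(j)/f(i)$, and we may take $B=\{g/g'\mid g,g'\in F\}\cap(0,1]$.

For the second part, let $A=\{\alpha\}$ and apply Lemma~\ref{lem:marker} with $\eta<\varepsilon-1/H$. Write $f(j)=\alpha^{e(j)}$ with $e(j)\in\Z$. For some residue $c$, the set $R_1=\{j\mid e(j)\equiv c\pmod H\}$ has density at most $1/H$. Let $R=R_0\cup R_1$. The first $s$ terms of a needed chain of length $s$ are outside $R$. Their exponents are thus $s$ consecutive integers, none congruent to $c$, and so $s\leq H-1$. We may take $B=\{1,\alpha,\ldots,\alpha^{H-1}\}$.
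\end{proof}

\section{From Random Sequences to Lower Bounds}\label{sec:lower}

Let $h\geq2$, and let $A=\{\alpha_1,\ldots,\alpha_{h-1}\}$ consist of $h-1$ distinct rationals in $(0,1)$. Let $K$ denote prefix Kolmogorov complexity. Fix a Martin-L\"of random sequence $X$, so that $K(X[0:n])\geq n-O(1)$.

\begin{construction}\label{const:S}
We define a sequence $S_A$ that contains a copy of $X$ at every scale in $\Gamma$.

\paragraph{Positions.}
For $0\leq i<h$, let $v_i=\prod_{i<l<h}(1-\alpha_l)$. Thus $v_0=\rho$ and $v_{h-1}=1$. Let $m$ be a common denominator of these numbers, and let
\[
U_i=\{n\in\N\mid n\bmod m<v_im\}.
\]
For $1\leq i<h$, the set $V_i=U_i\setminus U_{i-1}$ has density $\alpha_iv_i$. The sets $U_0,V_1,\ldots,V_{h-1}$ partition $\N$.

\paragraph{Bits.}
Write $X$, in order, on the positions in $U_0$. If $n$ is the $l$th element of $V_i$, let $\src(n)$ be the $l$th element of $U_i$, and set
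\[
S_A[n]=S_A[\src(n)].
\]
Since $V_i\subseteq U_i\setminus\{0\}$, we have $\src(n)<n$, so this defines $S_A$. Comparing densities gives $\src(n)=\alpha_in+O(1)$ for $n\in V_i$.
\end{construction}

\begin{lemma}\label{lem:copies}
For each $g\in\Gamma$ there is a computable function $\varphi_g:\N\to\N$ such that $S_A[\varphi_g(l)]=X[l]$ and $\varphi_g(l)=l/(\rho g)+O(1)$.
\end{lemma}
\begin{proof}
The bit $X[l]$ is written at a position $l/\rho+O(1)$ in $U_0$. A bit at a position $n\in U_i$ is repeated at a position $n/\alpha_i+O(1)$ in $V_i\subseteq U_i$. Write $g=\prod_i\alpha_i^{e_i}$. Follow $e_1$ repetitions within $U_1$, then $e_2$ within $U_2$, and so on. This is possible because $U_0\subseteq U_1\subseteq\cdots\subseteq U_{h-1}$.
\end{proof}

\begin{lemma}\label{lem:CA}
There is an information-lossless $h$-FSC $C_A$ with speed set $A$ such that $|C_A(S_A[0:n])|=\rho n+O(1)$. Moreover, $\dimFS{\mathrm{MH}}(S_A)=\DimFS{(h)}(S_A)=\rho$.
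\end{lemma}
\begin{proof}
Choose an integer $c$ with $|\src(n)-\alpha_in|\leq c-2$ for all $i$ and $n\in V_i$. Place head $i$ at position $\min\{n,\lfloor\alpha_in\rfloor+c\}$ at time $n$. This movement is eventually periodic and has speed $\alpha_i$. For $n\in V_i$, the position of head $i$ at time $n-1$ is between $\src(n)$ and $\src(n)+2c$. The difference $\src(n)-\alpha_in$ is periodic on $V_i$. By keeping finite counters and the last $2c+1$ cells scanned by each head, the compressor therefore knows the bit at $\src(n)$ before reading position $n$. Its state also includes $n\bmod m$.

The compressor begins in a checking mode. It outputs each bit whose position is in $U_0$, and it outputs nothing at other positions $n$ as long as the bit agrees with the bit at $\src(n)$. At the first bit $x$ that disagrees, it outputs $x1$ and enters a copying mode. For each later bit $x$ it outputs $x0$.

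The final state gives the mode. If this is the copying mode, then reading the output in pairs from the right recovers the input from the first disagreement onward. In either mode, we then know the bits in $U_0$ of the agreeing prefix and the length of that prefix modulo $m$. Every $m$ consecutive positions meet $U_0$, so this determines the length of the prefix and hence the prefix itself. Thus $C_A$ is information-lossless. On $S_A$ it never leaves the checking mode, which gives the output length.

Finally, for any information-lossless compressor, the output and final state on $S_A[0:n]$ suffice to compute the first $\rho n-O(1)$ bits of $X$. The output therefore has length at least $\rho n-O(\log n)$, and Theorem~\ref{thm:lutz} gives the last assertion.
\end{proof}

For strings of length $O(N)$, we use the standard facts $K(x)\leq|x|+O(\log N)$ and
\[
K(x,y\mid w)=K(x\mid w)+K(y\mid x,w)+O(\log N);
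\]
see~\cite{LV}. Say that $y$ \emph{yields} $v$ if $K(v\mid y)=O(\log N)$. If $v$ is a concatenation of boundedly many disjoint intervals of $X[0:O(N)]$, then $K(v)\geq|v|-O(\log N)$, because $v$ and the remaining bits describe a prefix of $X$. For such a $v$, if $y$ yields $v$, then
\begin{equation}\label{eq:Klower}
K(y\mid w)\geq|v|-|w|-O(\log N).
\end{equation}
If both $y$ and $w$ yield $v$, then
\begin{equation}\label{eq:Kupper}
K(y\mid w)\leq K(y\mid v)+O(\log N)=K(y)-K(v)+O(\log N)\leq|y|-|v|+O(\log N).
\end{equation}

For the rest of this section, fix an $H$-FSD $D$ and a sequence $Y$ with $D(Y)=S_A$, and write $u=u_{D,Y}$. Given integers $0\leq n\leq N$ with $u(N)\leq2N$, define
\[
w=X[0:\lfloor\rho n\rfloor]\qquad\text{and}\qquad d(p)=p-K(Y[0:p]\mid w)\quad(0\leq p\leq u(N)).
\]
Informally, $d(p)$ is how much of the code before position $p$ is predictable from $w$. For $p\leq p'$, the chain rule gives
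\begin{equation}\label{eq:increment}
d(p')-d(p)=p'-p-K\big(Y[p:p']\mid Y[0:p],w\big)+O(\log N)\geq-O(\log N).
\end{equation}
The next lemma shows that the heads must cross predictable code each time that a part of $w$ is printed.

\begin{lemma}\label{lem:reread}
Fix a finite set $G\subseteq\Gamma$ and a constant $\kappa\in(0,1)$. For all $n$ and $N$ as above and all integers $n_0\in[\kappa N,N]$,
\[
\sum_{i=1}^H\big(d(p_i(N))-d(p_i(n_0))\big)\geq\rho\sum_{g\in G}\big(\min\{n,gN\}-\min\{n,gn_0\}\big)-O(\log N).
\]
\end{lemma}
\begin{proof}
We may assume that $N$ is large. Divide $[n_0,N]$ into boundedly many intervals $[a,b]$ with integer endpoints, each with $b/a$ so close to $1$ that the intervals $[ga,gb)$, for $g\in G$, are disjoint. The sums on both sides telescope, so it suffices to prove the inequality with $a,b$ in place of $n_0,N$.

Let $v$ consist of the bits of $w$ whose indices lie in $\bigcup_{g\in G}[\rho ga,\rho gb)$. Then
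\[
|v|=\rho\sum_{g\in G}\big(\min\{n,gb\}-\min\{n,ga\}\big)+O(1).
\]
The string $w$ yields $v$. By Lemma~\ref{lem:copies}, all but $O(1)$ bits of $v$ occur at computable positions in $S_A[a:b]$, so $S_A[a:b]$ also yields $v$.

Cut the set $\bigcup_i[p_i(a),p_i(b))$ at the $2H$ endpoints into disjoint intervals $[s_1,s_1'),\ldots,[s_t,s_t')$, listed in increasing order. Let $Y_l=Y[s_l:s_l']$ and $y=Y_1\cdots Y_t$. Given $y$, the endpoints, $b-a$, the $H$ bits $Y[p_i(b)]$, and the state of $D$ after printing $a$ bits, we can simulate $D$ while it prints $S_A[a:b]$. Hence $y$ yields $v$.

Each interval $[p_i(a),p_i(b))$ is a union of some of the intervals $[s_l,s_l')$, and each of the latter occurs for at least one head. Using~\eqref{eq:increment}, weakening the conditions, and then applying the chain rule and~\eqref{eq:Kupper}, we obtain
\begin{align*}
\sum_{i=1}^H\big(d(p_i(b))-d(p_i(a))\big)
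&\geq\sum_{l=1}^t\big(|Y_l|-K(Y_l\mid Y[0:s_l],w)\big)-O(\log N)\\
&\geq|y|-\sum_{l=1}^tK(Y_l\mid Y_1,\ldots,Y_{l-1},w)-O(\log N)\\
&\geq|y|-K(y\mid w)-O(\log N)\\
&\geq|v|-O(\log N).\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{lem:liminf}
For every $H\in\Z^+$,
\[
\dec^{(H)}(S_A)\geq\rho+\frac{\rho}{H}\sum_{i\geq H}g_i.
\]
\end{lemma}
\begin{proof}
The claimed bound is at most $\rho\zeta\leq1$, so we only need to bound $u(N)/N$ when $u(N)\leq2N$. Fix $L\geq H$ and $\kappa\in(0,1)$. Let $n=\lfloor g_HN\rfloor$, $n_0=\lceil\kappa N\rceil$, and $G=\{g_0,\ldots,g_L\}$.

The string $Y[0:u(N)]$ yields the first $\rho N-O(1)$ bits of $X$. By~\eqref{eq:increment} and~\eqref{eq:Klower}, each head satisfies
\[
d(p_i(N))-d(p_i(n_0))\leq d(u(N))+O(\log N)\leq u(N)-\rho N+\rho n+O(\log N).
\]
Lemma~\ref{lem:reread} now gives
\[
H\big(u(N)-\rho N+\rho n\big)\geq\rho\left(Hn+N\sum_{i=H}^Lg_i-\zeta\kappa N\right)-O(\log N).
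\]
Cancel $H\rho n$, divide by $HN$, and let $N\to\infty$. Letting $\kappa\to0$ and $L\to\infty$ proves the lemma, since $D$ and $Y$ were arbitrary.
\end{proof}

This argument places every head at the far end of the code. To reach the order $g_H$, we keep track of where the heads are.

\begin{lemma}\label{lem:limsup}
For every $H\in\Z^+$,
\[
\Dec^{(H)}(S_A)\geq\rho+\rho g_H.
\]
\end{lemma}
\begin{proof}
Suppose that $\limsup_n u(n)/n<\rho(1+g_H)$. Choose $0<\varepsilon<\theta<g_H$ such that
\begin{equation}\label{eq:use}
u(n)\leq\rho(1+\varepsilon)n+O(1)
\end{equation}
for all $n$. Since $g_H\Gamma\subseteq\{g_i\mid i\geq H\}$,
\[
\sum_{g\in\Gamma}\min\{1,g/\theta\}>\sum_{g\in\Gamma}\min\{1,g/g_H\}=H+\frac1{g_H}\sum_{i\geq H}g_i\geq H+\zeta.
\]
There are therefore a finite $G\subseteq\Gamma$ and a $\gamma>0$ with $\sum_{g\in G}(\min\{1,g/\theta\}-g)\geq H+\gamma$.

Let $n$ be large and let $N=\lceil n/\theta\rceil$. By~\eqref{eq:use}, $u(N)\leq2N$. Lemma~\ref{lem:reread}, with $n_0=n$ and $\kappa=\theta/2$, gives
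\begin{equation}\label{eq:demand}
\sum_{i=1}^H\big(d(p_i(N))-d(p_i(n))\big)\geq\rho(H+\gamma)n-O(\log n).
\end{equation}

For $p\leq u(N)$, it follows from~\eqref{eq:use} that $Y[0:p]$ yields the first $p/(\rho(1+\varepsilon))-O(1)$ bits of $S_A$. It thus yields a prefix $v$ of $X$ of length $p/(1+\varepsilon)+O(1)$. By~\eqref{eq:Klower},
\[
d(p)\leq\rho n+\frac{\varepsilon p}{1+\varepsilon}+O(\log n)\qquad(p\leq u(N)).
\]
If $p\leq u(n)$, then $|v|\leq\rho n+O(1)$, so $w$ also yields $v$. By~\eqref{eq:Kupper},
\[
d(p)\geq\frac{p}{1+\varepsilon}-O(\log n)\qquad(p\leq u(n)).
\]

Let $\sigma(n)=\sum_{i=1}^Hp_i(n)$. Substituting these two bounds into~\eqref{eq:demand} and canceling $H\rho n$ gives
\[
\sigma(n)+\rho\gamma n\leq\varepsilon\,\sigma(\lceil n/\theta\rceil)+O(\log n).
\]
By~\eqref{eq:use}, $\bar\sigma=\limsup_n\sigma(n)/n$ is finite. Dividing by $n$ and taking limits superior, we obtain
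\[
\bar\sigma+\rho\gamma\leq\frac{\varepsilon}{\theta}\,\bar\sigma\leq\bar\sigma,
\]
a contradiction.
\end{proof}

\begin{remark}
Finiteness of the state set was used only to describe the state of $D$ in Lemma~\ref{lem:reread}. Replacing the errors $O(\log N)$ by $o(N)$ shows that Lemmas~\ref{lem:liminf} and~\ref{lem:limsup} hold for every Turing machine that has $H$ one-way input heads, write-only output, and $o(n)$ bits of memory after printing $n$ bits. Also, the proof of Lemma~\ref{lem:liminf} treats one $N$ at a time, with constants independent of $Y$. That bound therefore holds even if each prefix is given its own encoding, as in~\cite{DM}.
\end{remark}

\section{Main Theorems}\label{sec:main}

We now combine the two bounds, beginning with a fixed set of speeds.

\begin{theorem}\label{thm:main}
Let $A\subseteq(0,1)\cap\Q$ be finite and nonempty, and let $\mathcal C_A$ be the collection of information-lossless multihead finite-state compressors of binary sequences with speed set $A$. For all $H\in\Z^+$,
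\[
g_H\prod_{\alpha\in A}(1-\alpha)\ \leq\ \sup_{C\in\mathcal C_A}\red_H(C)\ \leq\ \frac{g_{H+1}}{\min A}.
\]
In particular, for fixed $A$ the supremum is $\Theta(g_H)$.
\end{theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:slow}. For the lower bound, Lemma~\ref{lem:CA} and the definition of redundancy give
\begin{equation}\label{eq:compare}
\dec^{(H)}(S_A)\leq\Dec^{(H)}(S_A)\leq\rho+\red_H(C_A).
\end{equation}
Hence $\red_H(C_A)\geq\rho g_H$, by Lemma~\ref{lem:limsup}.
\end{proof}

\begin{theorem}\label{thm:two}
Let $\mathcal C^{(2)}$ be the collection of information-lossless $2$-FSCs of binary sequences. For all $H\in\Z^+$,
\[
\sup_{C\in\mathcal C^{(2)}}\red_H(C)=\frac1H.
\]
\end{theorem}
\begin{proof}
The upper bound follows from the second part of Lemma~\ref{lem:same}. For $A=\{\alpha\}$ we have $\rho=1-\alpha$ and $g_i=\alpha^i$, so Lemma~\ref{lem:liminf} reads
\begin{equation}\label{eq:single}
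\dec^{(H)}(S_A)\geq1-\alpha+\frac{\alpha^H}{H}.
\end{equation}
By~\eqref{eq:compare}, $\red_H(C_A)\geq\alpha^H/H$. Let $\alpha$ approach $1$.
\end{proof}

\begin{theorem}\label{thm:invertible}
For all $h\in\Z^+$ and $S\in\{0,1\}^\omega$, both infima in Theorem~\ref{thm:lutz} are unchanged if they are restricted to the information-lossless $h$-FSCs that are inverted by some multihead finite-state decompressor. Consequently,
\[
\inf_H\dec^{(H)}(S)\leq\dimFS{\mathrm{MH}}(S)\qquad\text{and}\qquad\inf_H\Dec^{(H)}(S)\leq\DimFS{\mathrm{MH}}(S).
\]
\end{theorem}
\begin{proof}
By the first part of Lemma~\ref{lem:same}, every information-lossless $h$-FSC can be replaced, with arbitrarily small overhead, by one that is so inverted. The use of the inverse exceeds the output length of the replacement by at most a constant.
\end{proof}

The growth of $\Gamma$ translates Theorem~\ref{thm:main} into a count of heads.

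\begin{corollary}
Fix $A$ as in Theorem~\ref{thm:main}, and let $r$ be the rank of the multiplicative group that it generates. As $\varepsilon\to0$, the least $H$ such that $\red_H(C)\leq\varepsilon$ for all $C\in\mathcal C_A$ is $\Theta(\log^r(1/\varepsilon))$. If the elements of $A$ are multiplicatively independent, then
\[
\sup_{C\in\mathcal C_A}\red_H(C)=\Theta\big(e^{-(cH)^{1/r}}\big),\qquad\text{where }c=r!\prod_{\alpha\in A}\ln(1/\alpha).
\]
\end{corollary}
\begin{proof}
Let $N(x)=|\{g\in\Gamma\mid g\geq e^{-x}\}|$, so that $N(\ln(1/g_H))=H+1$. The products of $r$ independent speeds show that $N(x)=\Omega(x^r)$. Each $g$ counted by $N(x)$ is a product of $O(x)$ speeds, so it has coordinates $O(x)$ in a fixed basis of the group. Hence $N(x)=\Theta(x^r)$, and the first claim follows from Theorem~\ref{thm:main}.

In the independent case, $N(x)$ counts the points $(e_\alpha)\in\N^r$ with $\sum_\alpha e_\alpha\ln(1/\alpha)\leq x$. Comparing the unit cubes based at these points with two simplices gives
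\[
\frac{x^r}{c}\leq N(x)\leq\frac{\big(x+\sum_\alpha\ln(1/\alpha)\big)^r}{c}.
\]
Thus $\ln(1/g_H)=(cH)^{1/r}+O(1)$.
\end{proof}

Finally, two compressor heads can do what no fixed number of decompressor heads can.

\begin{corollary}
\begin{enumerate}
\item There is a binary sequence $S$ with $\dimFS{\mathrm{MH}}(S)=\DimFS{(2)}(S)=1/2$ such that, for all $H\in\Z^+$,
\[
\dec^{(H)}(S)>\frac12\qquad\text{and}\qquad\frac12+2^{-H-1}\leq\Dec^{(H)}(S)\leq\frac12+2^{-H}.
\]
\item For every $\varepsilon>0$, there is a binary sequence $S$ with $\DimFS{(2)}(S)\leq\varepsilon$ and $\dec^{(H)}(S)\geq1/H$ for all $H\in\Z^+$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $S=S_A$ with $A=\{\alpha\}$; its dimensions are given by Lemma~\ref{lem:CA}. For the first part, take $\alpha=1/2$. The lower bounds come from~\eqref{eq:single} and Lemma~\ref{lem:limsup}, and the upper bound comes from~\eqref{eq:compare} and Theorem~\ref{thm:main}. For the second part, take a rational $\alpha\in(0,1)$ with $1-\alpha\leq\varepsilon$, and use $\alpha^H\geq1-H(1-\alpha)$ in~\eqref{eq:single}.
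\end{proof}

\end{document}
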